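# One Logarithm per Additional Node: Heavy-Traffic Delay of the 802.11 DCF with Immediate Access and Probabilistic Exponential Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract** — Yin, Wong and Lee compared the Basic and RTS/CTS access mechanisms of the IEEE 802.11 DCF by treating each input buffer as a separate Geo/G/1 queue. We ask how much delay long collisions cause when the buffers are treated jointly. We keep their access rules: a fresh packet that finds the channel idle is sent at once, and a packet in phase $i$ is sent with probability $q^i$, with no cut-off phase. Fix $q$ and the number of nodes $n\ge2$, and take a successful transmission period as the time unit. The inputs are Poisson, with rates bounded away from zero and total load $\rho<1$. The mini-slot is at most a small constant times $1-\rho$, and collisions last between one mini-slot and one time unit. We prove, without a decoupling assumption, that the mean delay has the exact order

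$$\frac{1+\gamma\,\ln^{\,n-1}\frac1{1-\rho}}{1-\rho},$$

where $\gamma$ is the length of the longest collision. The logarithms come from nested cascades of channel capture. A single node with long collisions is enough to produce all of them.

*Keywords: queuing analysis, IEEE 802.11 DCF, exponential backoff, channel capture, heavy traffic.*

## I. INTRODUCTION AND OVERVIEW

The distributed coordination function (DCF) of IEEE 802.11 shares a channel by carrier sensing and exponential backoff. It offers two access mechanisms. Under Basic access, a collision occupies the channel for about as long as a data packet. Under request-to-send/clear-to-send (RTS/CTS) access, only short control frames collide. When all nodes hear one another, the benefit of RTS/CTS lies in this shorter collision time.

Most analyses of the DCF follow Bianchi [2] in giving every attempt the same collision probability, independently of the past. Yin, Wong and Lee [1] applied this approach to buffered nodes with probabilistic exponential backoff. They derived a stable throughput region and a bounded delay region, and found RTS/CTS superior in both. Buffered networks are also treated in [3], and the tail of the backoff time in [4]. These works decouple the nodes, so they omit channel capture, in which one node sends many packets in a row while the others back off further and further. Capture is well known from Ethernet [5], [6].

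Results for the coupled system mainly concern stability. Conditions for finitely many buffered nodes were proved in [7]–[9], and the capacity of two nodes was evaluated in [10]. Recently, Combes, Mathieu and Bonald [11] gave recurrence criteria for saturated nodes in terms of smaller subnetworks. In all these models a collision lasts as long as any other slot. The importance of the collision time was stressed in [12] for a single batch of packets.

Heavy-traffic delay is better understood in models without collisions. Exhaustive polling with switchover times has the usual scale $(1-\rho)^{-1}$ [13], while queue-based random access can give higher powers of $(1-\rho)^{-1}$ [14]–[16]. We know of no result that gives the heavy-traffic order of the delay for coupled queues under exponential backoff, even for two nodes.

Our main contribution is to determine this order for the access rules of [1]. Theorem 1 gives matching upper and lower bounds for every fixed $n$ and $q$, provided that the Poisson input rates are bounded below and the mini-slot is short compared with $1-\rho$. Collisions of relative length $\gamma\le 1$ multiply the ideal M/D/1 delay by a factor of order $1+\gamma\ln^{n-1}(1/(1-\rho))$. The number of nodes thus enters as an exponent.

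The reason is as follows. While one node sends $x$ packets in a row, a fresh competitor collides with it about $\ln x$ times. When the channel changes hands, recently served nodes have lower phases and tend to win. Two nodes can therefore pass the channel back and forth until both are empty, while the rest stay silent. Their backlog passes through about $\ln x$ scales, at a cost of about $\ln^2x$ collisions. Three nodes can go through such a two-node cascade at each of their own scales, and so on. Near full load, a cascade of $n-1$ nodes occurs about once every $x$ time units, where $x$ is the backlog. Its collisions must fit into the spare capacity, which forces $(1-\rho)x\gtrsim\gamma\ln^{n-1}x$.

Several tools have earlier sources. Potentials that combine queue lengths with backoff states, and the use of capture in a drift argument, go back to [7], [8]. Induction over subnetworks is used in [11]. Bounding the backlog by comparing wasted time with spare capacity follows [14]. The new ingredient is the two-sided count of collisions in Theorems 2 and 3.

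Section II defines the model and states the main theorem. Section III counts collisions. Section IV derives the delay bounds and compares the access mechanisms, and Section V concludes.

## II. QUEUING MODEL OF THE COUPLED INPUT BUFFERS

### A. *Slots of the Channel*

The channel passes through a sequence of slots. A slot is *idle* if no node transmits, a *success* if exactly one does, and a *collision* otherwise. Successes and collisions are *busy* slots.

A success lasts $T_S=1$ and an idle slot lasts $a>0$. Each node $k$ has a collision length $\gamma_k\in[a,1]$, and a collision lasts for the largest $\gamma_k$ among its participants. We put $\gamma=\max_k\gamma_k$. If all nodes use the same mechanism, then $\gamma_k=T_C/T_S$ in the notation of [1].

### B. *Queuing Model of Input Buffers*

There are $n\ge2$ nodes with infinite buffers. They receive independent Poisson streams of rates $\lambda_k\ge\eta>0$. We write $\rho=\sum_k\lambda_k$ and assume $\varepsilon=1-\rho>0$. For a retransmission factor $q\in(0,1)$, the head-of-line (HOL) packets obey these rules:

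1) At the start of a slot, each HOL packet in phase $i$ is sent independently with probability $q^i$.

2) A collision raises the phase of each packet involved by one.

3) A successful packet leaves at the end of the slot. If its node then holds a packet, the new HOL packet is in phase 0.

4) A packet arriving at an empty node starts the next slot in phase 0 if the current slot is idle, and in phase 1 if it is busy.

These are the rules of [1] with cut-off phase $K=\infty$, apart from two simplifications. Arrivals are Poisson instead of Bernoulli, and the inter-frame space is counted only as part of the busy slots. As in [1], and unlike in deployed 802.11 devices, a successful node does not back off before its next packet.

Let $Q_k$ be the number of packets at node $k$. Write $Q_A=\sum_{k\in A}Q_k$ for a set $A$ of nodes, and $Q$ for the total *backlog*. Put $b=1/q$. The *window* of node $k$ is $W_k=b^i$ if its HOL packet is in phase $i$, and $W_k=0$ if it is empty. Let $U=\sum_kW_k$.

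At slot boundaries, $(Q_k,W_k)_{k\le n}$ is a Markov chain. The empty state is accessible from every state, so the states accessible from it form an irreducible class. Throughout, $c$ and $C$ denote positive constants that depend only on $n,q,\eta$ and may change from line to line.

**Theorem 1.** *Fix $n\ge2$, $q\in(0,1)$ and $\eta>0$. There are constants $c,C$ with the following property. If $\lambda_k\ge\eta$ and $a\le\gamma_k\le1$ for all $k$, and $0<a\le c\varepsilon$, then the chain is positive recurrent and the stationary mean packet delay satisfies*

$$c\,\frac{\Theta}{\varepsilon}\le E[T]\le C\,\frac{\Theta}{\varepsilon},\qquad \Theta=1+\gamma\Big(\ln\frac1\varepsilon\Big)^{n-1}.\tag{1}$$

The proof is completed in Section IV.

### C. *Drift Relations*

A *subnetwork* is the same model with some nodes, possibly none, deleted. This subsection and Section III apply to any subnetwork and any initial state. They require $a$ to be below a constant, and place no further condition on $\varepsilon$.

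Stopping times are counted in slots. For a stopping time $\tau$, let $S$, $N$ and $I$ be the numbers of successes, collisions and idle slots among the first $\tau$ slots. Let $N_k$ count the collisions that involve node $k$. Put

$$B=S+N,\qquad D=aI,\qquad H=B+D.$$

The elapsed time $R$ is at most $H$, and $a\tau\le H\le\tau$. In bounds on expectations, $Q$, $Q_A$ and $U$ without an argument are initial values. The probabilities that the next slot is idle, a success, a collision or busy are $p_I,p_S,p_C,p_B$.

Let $A$ be a set of at most $n-1$ nodes. We call $\tau$ **$A$-confined** if:

- the network is nonempty at the start of each of the first $\tau$ slots; and
- no node outside $A$ succeeds in these slots, except possibly in the last.

In (2), (4) and (5) below, $\tau$ is bounded.

*Queues.* The set $A$ has input rate at most $1-\eta$. If $\tau$ is $A$-confined, at least $S-1$ successes belong to $A$. Hence

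$$E[Q_A(\tau)]+\eta E[S]\le Q_A+1+E[N]+E[D].\tag{2}$$

*Windows.* Let node $k$ be nonempty, and let $o_k\le p_B$ be the probability that some other node transmits. Since $(1-o_k)(1-1/W_k)=p_I$, the change in one slot satisfies

$$E[\Delta W_k]\le\frac{o_k(b-1)W_k+(1-o_k)(1-W_k)}{W_k}\le(b-1)p_B-p_I.\tag{3}$$

For an empty node, $E[\Delta W_k]\le bp_B+a\lambda_kp_I$. So if $a\le1/2$ and the network is nonempty before $\tau$,

$$E[U(\tau)]+\tfrac12E[I]\le U+nb\,E[B].\tag{4}$$

*Collisions of a waiting node.* Suppose that node $k$ has no success before the last slot. Its phase is at least its current count $N_k$, so it collides with probability at most $b^{-N_k}p_B$. Thus $b^{N_k}$ has drift at most $(b-1)p_B$, as for Morris's counter [17]. Jensen's inequality gives

$$E[N_k]\le\log_b\big(1+(b-1)E[B]\big).\tag{5}$$

*Successes.* A node that is not in phase 0 is silent with probability at least $1-q$. Therefore

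$$p_S\ge(1-q)^{n-1}p_B\quad\text{if at most one node is in phase 0.}\tag{6}$$

Apart from the initial state, two nodes can be in phase 0 only just after an idle slot with arrivals.

## III. NUMBER OF COLLISIONS UNDER EXPONENTIAL BACKOFF

We say that node $j$ *leads* if it is the only node in phase 0. This is the case after each success of $j$ that leaves it nonempty. Suppose that $j$ leads and holds at least $h\ge1$ packets. An *$h$-run* lasts until $j$ has had $h$ successes or another node has had one. In the first case the run is *complete*.

**Lemma 1.** *Let $L(x)=\ln(x+e^n)$. An $h$-run of $\tau$ slots satisfies $E[N]\le CL(h)$ and $E[\tau]\le Ch$. It is complete with probability at least a constant $c_0>0$.*

The proof is in Appendix I.

### A. *Upper Bound on the Number of Collisions*

**Theorem 2.** *Let $a$ be sufficiently small, let $1\le|A|=m\le n-1$, and let $\tau$ be $A$-confined. Then*

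$$E[N]\le C\big(L(Q_A)^m+E[D]\big),\tag{7}$$

$$E[H]\le C(Q+aU),\qquad E[\tau]\le C(Q+U).\tag{8}$$

**Proof:** By monotone convergence we may take $\tau$ bounded. We prove (7) by induction on $m$.

If $m=1$, every collision involves a node outside $A$. By (2), $E[B]\le C(Q_A+1+E[N]+E[D])$. Then (5) gives

$$E[N]\le CL(Q_A)+C\ln(1+E[N]+E[D]).$$

The last term is at most $\frac12(E[N]+E[D])+C$, and (7) follows.

Now let $m\ge2$. The function $f=L^m$ is increasing and concave on $[0,\infty)$, and $f'$ is bounded. Define $\Phi=f(Q_A)+M$ before $\tau$ and $\Phi=0$ from $\tau$ on, where the constant $M$ is chosen below.

We divide the slots into stages, each cut off at $\tau$. A stage is *final* if it ends at $\tau$. We shall show that, given the past, every stage satisfies

$$E[N]\le C(g+E[D]),\qquad E[\Phi_{\rm end}]\le\Phi_{\rm start}-cg+CE[D]\tag{9}$$

for some $g\ge 1$, where $N$ and $D$ now refer to that stage. Eliminating $g$ and summing over the stages then proves (7). Let $x$ be the value of $Q_A$ at the start of the stage, and let $x_0$ be a large integer constant.

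*Stages with $x>x_0$.* Let $j$ have the longest queue in $A$, and put $h=\lfloor x/(2m)\rfloor$. The stage waits until $j$ succeeds and then performs an $h$-run. The wait is $(A\setminus\{j\})$-confined. The induction hypothesis and Lemma 1 therefore give the first part of (9), with $g=L(x)^{m-1}$.

Write the value of $Q_A$ at the end of the stage as $x'+x''$, where $x'=0$ if the stage is final and $x''=0$ otherwise. With probability at least $c_0$, the stage is final or contains a complete run. In both cases $S+x''\ge h$, because a final stage has $x''\ge x-S$. By (2),

$$E[x']\le x+1+E[N]+E[D]-\eta c_0h\le x-cx+CE[D],$$

provided that $x_0$ is large. Concavity gives

$$E[f(x')]\le f(x)+f'(x)(E[x']-x)\le f(x)-cL(x)^{m-1}+CE[D].$$

Since $\Phi_{\rm end}\le f(x')+M$, the second part of (9) holds for every $M\ge0$.

*Stages with $x\le x_0$.* The stage lasts for $x_0+2$ busy slots, so the first part of (9) holds with $g=1$.

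Consider a copy of the process in which arrivals during idle slots are suppressed. By (6), with probability at least a constant $c_1>0$, none of its first $x_0+2$ busy slots has an arrival, and none after the first is a collision. Within these slots the network then empties or a node outside $A$ succeeds. Either event forces $\tau$ to be reached.

The true process departs from the copy during the stage only if a packet arrives in an idle slot. This has probability at most $E[D]$. So the stage is final with probability at least $c_1-E[D]$, and

$$E[\Phi_{\rm end}]\le f(x)+C(x_0+2+E[D])+M(1-c_1+E[D]).$$

A large constant $M$ gives the second part of (9). This proves (7).

For (8) we may assume $Q\ge1$. By (2) and (7), $E[B]\le C(Q+E[D])$. By (4), $E[D]\le2aU+2nba\,E[B]$. For small $a$ these imply $E[B]\le C(Q+aU)$, and another use of (4) gives (8). ∎

### B. *Lower Bound on the Number of Collisions*

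We first show that any node with a fixed share of the backlog can take over the channel. A state is *$(j,\delta)$-captured* if $j$ leads, every node holds at least $\delta Q$ packets, and every node other than $j$ has window at least $\delta Q$.

**Lemma 2.** *Fix $\theta>0$, and let the constants in this lemma depend also on $\theta$. Consider a subnetwork of at least two nodes with a sufficiently large backlog $x$, in which $Q_j\ge\theta x$. There are a constant $\delta>0$ and a stopping time $\tau$ with $E[H]\le C(x+aU)$ such that the backlog exceeds $\delta x$ up to $\tau$, and the state at $\tau$ is $(j,\delta)$-captured with probability at least $c$.*

**Proof:** Wait until $j$ succeeds. Then perform an $h$-run, where $h$ is half of the current queue of $j$, rounded down. Let $\tau$ be the end of the run. Node $j$ holds at least $(\theta x-1)/2$ packets throughout.

By (8), the wait has $E[H]\le C(x+aU)$. Hence $E[h]\le C(x+aU)$, and Lemma 1 gives the same bound on $E[H]$ for the run.

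By the strong law of large numbers, the following holds with probability at least $1/2$ when $x$ is large. For all $t\ge0$, node $j$ receives at least $\eta t/2-\theta x/4$ packets by time $t$, and the network receives at most $2t+x$. If the wait takes time $t$, it then ends with $Q_j\ge(\theta x+\eta t)/2$ and $Q\le2x+2t$. So with probability at least $1/2$, the run starts with $Q\le Ch$.

Condition on such a start. The run is complete with probability at least $c_0$. We exclude three events, each of probability at most $c_0/4$.

i. *More than $C_1h$ packets arrive during the run.* By Lemma 1 and Markov's inequality, this is unlikely if the constant $C_1$ is large.

ii. *The run is complete, and some node receives fewer than $\eta h/2$ packets in its $h$ successful slots.* This is unlikely because $h$ is large.

iii. *The run is complete, and some $k\ne j$ ends it with $W_k<\delta_1h$.* Mark the first slot of the run and each later slot of the run that follows a success of $j$. A complete run has $h$ marked slots, and $j$ transmits in all of them. The mean number of marked slots at which $k$ is empty is at most $1/(1-e^{-\eta})$. The mean number at which $k$ is in phase $i$ is at most $b^i$, since in each it collides with probability $b^{-i}$. So the mean number with $W_k<\delta_1h$ is at most $C(1+\delta_1h)$. As $W_k$ cannot decrease during a complete run, the event has probability at most $C(1/h+\delta_1)$. This is small for a suitable constant $\delta_1$.

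A complete run outside these events ends with $j$ leading and $Q\le Ch$. Every queue is then at least $\eta h/2$, and every other window is at least $\delta_1h$. ∎

**Theorem 3.** *Let $a$ be sufficiently small. Consider a subnetwork of $m$ nodes, $2\le m\le n$, with a sufficiently large backlog $x$. Let $i$ be any of its nodes.*

*(a) With probability at least $c$, node $i$ takes part in at least $c(\ln x)^{m-1}$ collisions before the backlog falls to $cx$ or below, and within time $C(x+aU)$.*

*(b) If $m\le n-1$, then with probability at least $c$, node $i$ takes part in at least $c(\ln x)^m$ collisions before the subnetwork is empty.*

**Proof:** We first show that (a) implies (b) for the same $m$. We then prove (a), using (b) for $m-1$ when $m\ge3$.

*From (a) to (b).* The subnetwork empties almost surely, by (8) with $A$ the set of all its nodes. Define levels $\ell_0=x$ and $\ell_{r+1}=\lfloor c\ell_r\rfloor$, with $c<1$ from (a). The backlog falls by at most one per slot, so it hits every level.

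The number of levels that are at least $\sqrt x$ is of order $\ln x$. Call such a level good if $i$ has at least $c(\ln\sqrt x)^{m-1}$ collisions between the first visits to this level and to the next. By (a), the fraction of good levels has mean at least $c$. This fraction is at most one, so it is at least $c/2$ with probability at least $c/2$. This gives (b).

*Proof of (a).* We perform three steps and stop if one fails. First apply Lemma 2 to a node with the longest queue. After this every node has a fixed share of the backlog, so we can apply Lemma 2 to node $i$. With probability at least $c$ we reach an $(i,\delta)$-captured state, with the backlog above $\delta x$ throughout, for some constant $\delta>0$. Let $y$ be the backlog in this state.

If $m=2$, the third step applies Lemma 2 to the other node. With probability at least $c$, this takes $W_i$ from 1 to at least $cx$. The window $W_i$ can grow beyond $b$ only through collisions of $i$, each of which multiplies it by $b$. So $i$ has had at least $\log_b(cx)-1$ collisions.

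If $m\ge3$, let $k$ be a node with the largest window $w$. Then $w\ge\delta y\ge2$, so $k\ne i$. The third step continues until $k$ transmits or the other nodes are all empty. Until $k$ transmits, it keeps at least $\delta y$ packets, and the other nodes evolve exactly as the subnetwork with $k$ deleted. The slot in which $k$ first transmits is geometric with mean $w$, independently of that subnetwork.

That subnetwork starts with a backlog between $\delta y$ and $y$, and its windows sum to at most $nw$. By (8), it empties in at most $Cw$ slots on average. Combine (b) for $m-1$ with Markov's inequality. For a large constant $C_2$, with probability at least $c$, it empties within $C_2w$ slots and after at least $c(\ln x)^{m-1}$ collisions of $i$. Independently, $k$ is silent in these slots with probability at least $(1-1/w)^{C_2w}\ge4^{-C_2}$.

It remains to bound the time. By Lemma 2 and (8), each step has $E[H]\le C(Q+aU)$ in terms of its starting state. By (4) and $\rho<1$, a step raises the mean of $Q+aU$ by at most $CE[H]$. The three steps therefore take mean time at most $C(x+aU)$. By Markov's inequality, imposing the time limit in (a), with a large enough constant, loses at most half of the probability obtained above. ∎

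In particular, let $2\le m\le n-1$ and $a(x+U)\le1$. Theorems 2 and 3 show that the mean number of collisions incurred by $m$ nodes in clearing a large backlog $x$ has the exact order $(\ln x)^m$.

## IV. MEAN DELAY FOR THE 802.11 DCF

We now prove Theorem 1. Let $\bar Q$ be the time-average backlog. Little's law gives $E[T]=\bar Q/\rho$, and $n\eta\le\rho<1$. It therefore suffices to prove (1) for $\bar Q$.

### A. *Upper Bound on the Mean Delay*

Let $C_*$ be the sum of the constants in (7) and in the collision bound of Lemma 1. Put

$$\beta=5+8(b+1)C_*,\qquad Z=Q+\beta aU.$$

Appendix II shows that, for $a\le c\varepsilon$, every state satisfies

$$E[\Delta(Z^2)]\le-\varepsilon Zp_B-(\beta-4)aZp_I+2(b\gamma+\varepsilon)Zp_C+C(p_B+ap_I).\tag{10}$$

To control the collision term, we group the slots into blocks. Let $z$ be the value of $Z$ at the start of a block, and let $z_0$ be a large constant. If $z<z_0$, the block is one slot. Otherwise there are two cases:

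1) If $Q\ge z/2$, let $j$ have the longest queue. Wait until $j$ succeeds, and then perform a $\lfloor z/(4n)\rfloor$-run.

2) If $Q<z/2$, let $j$ have the largest window. Wait until $j$ succeeds.

In both cases the block is cut off as soon as $Z$ leaves $[z/2,2z]$.

Let $z\ge z_0$. By Theorem 2 and Lemma 1, the block has finite mean length, and

$$E[N]\le C_*\big(L(z)^{n-1}+E[D]\big).\tag{11}$$

We claim also that

$$E[H]\ge cz.\tag{12}$$

Let $J$ be the sum of $|\Delta Q|+\beta a\sum_k|\Delta W_k|$ over the block. In each slot $E|\Delta W_k|\le b$ and $E|\Delta Q|\le2p_B+ap_I$. Since $a\le p_B+ap_I$, we get $E[J]\le CE[H]$.

If the block is cut off, then $J\ge z/2$. If it contains a complete run, then $H\ge\lfloor z/(4n)\rfloor$. If $j$ succeeds in case 2, the fall of its window gives $J\ge z/(2n)-1$. One of these events occurs with probability at least $c_0$, which proves (12).

Now sum (10) over the block, using $z/2\le Z\le2z$ and (11). The choice of $\beta$ leaves a coefficient of at most $-z/2$ on $E[D]$ from the second and third terms. Therefore

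$$E[Z_{\rm end}^2]-z^2\le-\frac{\varepsilon z}2E[H]+C(\gamma+\varepsilon)zL(z)^{n-1}+CE[H].$$

By (12), the middle term is at most $C(\gamma+\varepsilon)L(z)^{n-1}E[H]$. Moreover, there is a constant $C'$ such that

$$C(\gamma+\varepsilon)L(z)^{n-1}\le\frac{\varepsilon z}4+C'\Theta.$$

For $z\le\varepsilon^{-2}$ this follows from $L(z)\le C(1+\ln(1/\varepsilon))$. For $z>\varepsilon^{-2}$ it follows from $\varepsilon z>\sqrt z$. We conclude that

$$E[Z_{\rm end}^2]-z^2\le\Big(-\frac{\varepsilon z}4+C\Theta\Big)E[H].\tag{13}$$

For $z<z_0$, (13) follows directly from (10) after enlarging $C$.

Since $a>0$, each set of the form $\{Z\le\text{const}\}$ is finite. Outside one such set, the right side of (13) is at most $-E[H]\le-aE[\tau]$, where $\tau$ is the length of the block. Summing over blocks shows that this set is reached in at most $Z^2/a$ slots on average. As $Z^2$ has finite mean after one slot, the set has finite mean return times. The chain is therefore positive recurrent.

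Consider a cycle from the empty state to its first return. The cycle ends at a block boundary. Let $\Gamma$ be the integral of the backlog over time. A slot of length $d$ contributes at most $d(Z+1)$ to $\Gamma$ on average, so a block contributes at most $(2z+1)E[H]$. Summing (13) over the cycle gives

$$E[\Gamma]\le C\,\frac\Theta\varepsilon\,E[H].$$

The mean number of slots in the cycle that follow an idle slot with arrivals is at most $E[D]$. So (6) gives $E[N]\le C(E[S]+E[D])$, and hence $E[H]\le CE[R]$. The renewal-reward theorem now yields $\bar Q=E[\Gamma]/E[R]\le C\Theta/\varepsilon$.

### B. *Lower Bound on the Mean Delay*

Consider the stationary network in continuous time. Its backlog is stochastically at least the stationary workload $V$ of an M/D/1 queue with the same input. By the Pollaczek–Khinchin formula, $V$ is a sum of $g$ independent uniform variables on $[0,1]$ with probability $\varepsilon\rho^g$, for $g\ge0$. By Wald's identity, the mean number of partial sums of such variables in $[0,v]$, including the empty sum, is at most $2(v+1)$. Thus

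$$E[V]=\frac\rho{2\varepsilon},\qquad\Pr\{V\le v\}\le2\varepsilon(v+1).\tag{14}$$

Put $y=c_2\gamma(\ln(1/\varepsilon))^{n-1}/\varepsilon$, for a small constant $c_2$. If $y\le1/\varepsilon$, then $\Theta\le1+1/c_2$ and (14) proves the bound. Assume therefore that $y>1/\varepsilon$. Then $(\ln(1/\varepsilon))^{n-1}>1/c_2$, so a small $c_2$ also makes $\varepsilon$ small and $y$ large.

Examine the state at the first slot boundary after time 0, which occurs by time 1. At least one of four cases holds.

i. *$Q<\sqrt y$.* By (14), this has probability at most $2\varepsilon(\sqrt y+2)\le1/4$.

ii. *$\sqrt y\le Q\le y$ and $aU\le y$.* Apply Theorem 3(a) with $m=n$ to a node $i$ with $\gamma_i=\gamma$. Given this case, the interval $[0,Cy]$ contains on average at least $c(\ln(1/\varepsilon))^{n-1}$ collisions of length $\gamma$. On the other hand, successes occupy a fraction $\rho$ of the time, so collisions occupy at most $\varepsilon$. The unconditional mean number of such collisions is thus at most $C\varepsilon y/\gamma$. This case therefore has probability at most $Cc_2\le1/4$.

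iii. *$Q>y$.* Then the backlog at time 1 is at least $y-1$.

iv. *$aU>y$.* Then some node has a window above $y/(an)$. At most $y/a+1$ slots begin in $[0,y]$, so this node stays silent from the boundary until time $y$ with probability at least $4^{-n-1}$. Independently, it receives at least $\eta y/2$ packets in $[1,y]$ with probability at least $1/2$.

Case iii or case iv has probability at least $1/4$. Hence, at one of the fixed times 1 and $y$, the backlog is at least $cy$ with probability at least $c$. Stationarity gives $\bar Q\ge cy$. Together with (14), this gives $\bar Q\ge c\Theta/\varepsilon$ and completes the proof of Theorem 1. ∎

### C. *Comparison of the Access Mechanisms*

Under the hypotheses of Theorem 1, we draw three conclusions as $\varepsilon\to0$.

1) The mean delay has the M/D/1 order $1/\varepsilon$ if and only if $\gamma=O\big((\ln(1/\varepsilon))^{-(n-1)}\big)$. No fixed ratio $T_C/T_S$ is small enough.

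2) RTS/CTS reduces the coefficient $\gamma$ in (1), but it does not change the exponent $n-1$. The parameters of [1] give $\gamma\approx0.97$ for Basic access and $\gamma\approx0.044$ for RTS/CTS. The constants in (1) are not explicit, so these values do not yield numerical delay predictions.

3) The order depends only on $\max_k\gamma_k$. If one node keeps collisions of length comparable to $T_S$, the mean delay has order $(\ln(1/\varepsilon))^{n-1}/\varepsilon$, however short the collisions among the other nodes are.

Theorem 1 also covers loads that the large-population model of [1] excludes. Put $u=aG$ in the throughput equation of [1, Theorem 1]. The reciprocal of the channel utilization is then

$$1+\frac au+\gamma\,\frac{e^u-1-u}u\ge1+\sqrt{2a\gamma}.$$

For fixed $\gamma$, that equation needs a spare capacity of order $\sqrt a$. For fixed $n$, (1) holds down to a spare capacity of order $a$.

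## V. CONCLUSION

We determined the order of the mean delay for a fixed number of buffered DCF nodes with immediate access and probabilistic exponential backoff, when the input rates are bounded below and the mini-slot is short compared with the spare capacity. Capture makes collisions rare, but nested groups of nodes drain among themselves, and each level of nesting multiplies the number of collisions by a logarithm. The longest collision in the network sets the weight of these logarithms in the delay. We have not determined the leading constant, the effect of a finite cut-off phase, or the behavior when a successful node backs off before its next packet.

## APPENDIX I. CHANNEL CAPTURE DURING A RUN

**Proof of Lemma 1:** Truncate the run at a fixed number of slots. Every collision involves a node other than $j$, and no such node succeeds before the last slot. Since $S\le h$, (5) gives

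$$E[N]\le n\log_b\big(1+(b-1)(h+E[N])\big).$$

Hence $E[N]\le CL(h)$. Node $j$ is nonempty at the start of each slot, so (3) gives $E[I]\le1+(b-1)E[B]$. Thus $E[\tau]\le Ch$. Monotone convergence removes the truncation.

To bound the probability of completion, choose $i_0$ with $bn^2q^{i_0}/(1-q)\le1/2$. Prescribe the following opening, stopping early if the run is complete:

1) Node $j$ transmits alone, and every other node receives a packet during this slot.

2) As long as some other nodes have phase below $i_0$, exactly those nodes and $j$ transmit. This takes at most $i_0$ slots.

3) Node $j$ transmits alone.

Each prescribed transmission has probability at least $q^{i_0}$, each silence at least $1-q$, and each arrival at least $1-e^{-\eta}$. So the opening has probability at least $c$. If the run is not yet complete, $j$ now leads and all other nodes are nonempty, with

$$G:=\sum_{k\ne j}1/W_k\le nq^{i_0}.$$

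Divide the rest of the run into rounds, each starting with $j$ leading. If the first slot is a success, the round ends. Otherwise the round continues through the next busy slot, and it *fails* if that slot is not a success of $j$.

The first slot is a collision with probability at most $G$. After it, $j$ transmits with probability $q$ per slot, so the next busy slot involves another node with probability at most $G/q$. A round therefore fails with probability at most $bG^2$.

The first slot of a round lowers $G$ on average by

$$(1-q)\sum_{k\ne j}W_k^{-2}\ge(1-q)G^2/n,$$

and $G$ cannot increase before a failure. So the mean sum of $G^2$ over the rounds, up to and including the first failure, is at most $n^2q^{i_0}/(1-q)$. By the choice of $i_0$, some round fails with probability at most $1/2$. If none fails, the run is complete. ∎

## APPENDIX II. ONE-SLOT DRIFT OF THE QUADRATIC POTENTIAL

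We prove (10). We may assume $\beta a\le1$. Write the value of $Z$ after the slot as $Y+\xi$, with $Y=Z-v+u$, where:

- $v=\beta aW_k$ if node $k$ succeeds, and $v=0$ if the slot is not a success;
- $u=\beta a(b-1)\sum W_k$, summed over the nodes that collide;
- $\xi$ is $\Delta Q$ plus $\beta a$ times the sum of the windows of the new HOL packets.

Then $E[\xi^2]\le C(p_B+ap_I)$. This proves (10) for the empty state, so suppose that the network is nonempty.

We have $uv=0$, $0\le v\le Z$ and $0\le u\le(b-1)Z$. Therefore $Y^2-Z^2\le-Zv+(b+1)Zu$. Summing over the nonempty nodes gives

$$E[v]=\beta a\sum_k(1-o_k)\in[\beta ap_I,\ \beta an],\qquad E[u]=\beta a(b-1)\sum_ko_k\le Cap_B.$$

Hence $E[Y^2]-Z^2\le-\beta aZp_I+CaZp_B$.

The set of transmitting nodes determines $Y$. Given this set, the following bounds hold.

| Slot | $Y$ | Upper bound on the mean of $\xi$ |
|---|---|---|
| idle | $Z$ | $2a$ |
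| success | $Z-v$ | $-\varepsilon+nb\beta a$ |
| collision | at most $bZ$ | $\gamma+nb\beta a$ |

It follows that

$$2E[Y\xi]\le4aZp_I-2\varepsilon Zp_S+2\varepsilon E[v]+2b\gamma Zp_C+CaZp_B.$$

Here $2\varepsilon E[v]\le Ca\le C(p_B+ap_I)$. Add the bounds on $E[Y^2]-Z^2$, $2E[Y\xi]$ and $E[\xi^2]$, and substitute $p_S=p_B-p_C$. If $a\le c\varepsilon$ with $c$ small, the terms $CaZp_B$ total at most $\varepsilon Zp_B$. This gives (10). ∎

## References

[1] D. Yin, P. K. Wong, and T. T. Lee, "Stability and queueing analysis of IEEE 802.11 distributed coordination function," arXiv:1103.2212, 2011.

[2] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, no. 3, pp. 535–547, 2000.

[3] L. Dai and X. Sun, "A unified analysis of IEEE 802.11 DCF networks: stability, throughput, and delay," *IEEE Trans. Mobile Comput.*, vol. 12, no. 8, 2013.

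[4] J. Cho and Y. Jiang, "Fundamentals of the backoff process in 802.11: dichotomy of the aggregation," arXiv:0904.4155, 2009.

[5] K. K. Ramakrishnan and H. Yang, "The Ethernet capture effect: analysis and solution," in *Proc. IEEE Conf. Local Computer Networks*, 1994.

[6] M. L. Molle, "A new binary logarithmic arbitration method for Ethernet," Tech. Rep. CSRI-298, University of Toronto, 1994.

[7] J. Goodman, A. G. Greenberg, N. Madras, and P. March, "Stability of binary exponential backoff," *J. ACM*, vol. 35, pp. 579–602, 1988.

[8] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, no. 4, 1996.

[9] H. Al-Ammal, L. A. Goldberg, and P. MacKenzie, "An improved stability bound for binary exponential backoff," *Theory Comput. Syst.*, pp. 229–244, 2001.

[10] F. Borgonovo and M. Cesana, "On stability and maximum throughput of exponential backoff mechanisms with two users," in *Proc. ACM PM2HW2N*, 2008.

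[11] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[12] W. C. Anderton and M. Young, "Is our model for contention resolution wrong?" arXiv:1705.09271, 2017.

[13] E. G. Coffman, A. A. Puhalskii, and M. I. Reiman, "Polling systems in heavy traffic: a Bessel process limit," *Math. Oper. Res.*, vol. 23, no. 2, 1998.

[14] N. Bouman, S. Borst, and J. van Leeuwaarden, "Delay performance and mixing times in random-access networks," arXiv:1305.3774, 2013.

[15] E. Castiel, S. Borst, L. Miclo, F. Simatos, and P. Whiting, "Induced idleness leads to deterministic heavy traffic limits for queue-based random-access algorithms," arXiv:1904.03980, 2019.

[16] F. Simatos, N. Bouman, and S. Borst, "Lingering issues in distributed scheduling," in *Proc. ACM SIGMETRICS*, 2013; arXiv:1302.2824.

[17] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, no. 10, pp. 840–842, 1978.
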